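# Covert Cross-Layer Attacks on Cyber-Physical Systems: Exact Queueing Laws with Generic Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which physical attacks on a linear plant with generic sensors can be hidden by jamming. The answer is given by a queue in which attack inputs are jobs and intact sensor readings serve them. Suppose the attacker has permanent access to its actuators. For every plant, almost every sensor matrix, and every jamming schedule, the backlog equals the dimension of the hidden state displacements, and the number of lost jobs equals the dimension of the attacks that leave no trace. Service is earliest-deadline-first, with deadlines set by the controllability indices. If the plant is also generic, the attacked actuators may switch arbitrarily, and the same identities hold for a queue whose buffer size is the state dimension.

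The first law is robust. On windows of fixed length, with any fixed fraction of spare readings, sufficiently many Gaussian sensors attain it with high probability, and their margins in Brunovský coordinates do not depend on the size of the plant. Both laws also decide whether the defender can contain the LQG cost, provided that the defender can stabilize the plant, the attacker can control it, and readings outnumber jobs over windows of some fixed length. If no job can be lost, the cost is at most linear in the horizon and in the statistical evidence of an attack. If one can be lost, unbounded damage is possible with no evidence, whatever the sensor matrix.

## I. Introduction

The operator of a cyber-physical system (CPS) learns of a physical attack through its sensors. An adversary who also reaches the communication layer can suppress the readings that would expose the attack. Knowing when such a cover is possible is therefore a basic question of CPS security. Existing characterizations of undetectable attacks mostly assume that the intact sensors form a fixed set and report at every stage [2], [3], [4]. In [5], a hidden attack is built for periodic sampling in which inputs outnumber readings. In [6], observability under automaton-constrained data losses is shown to be decidable, but there is no unknown input. Huang, Xiong and Zhu [1] placed physical attacks, jamming and costly observations in a single LQG game. Their defender, however, is told all past physical inputs of the attacker, so jamming never conceals one.

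In this work, we withdraw that information. We ask what the attacker can hide under an arbitrary schedule of jamming and falsification, and how well any sensor matrix can resist it. For generic sensors, both questions reduce to running a queue.

The closest earlier ideas come from erasure coding. Martinian's *information debt* [7] counts the symbols that a decoder still needs, and it governs random time-varying streaming codes [8]. Krishnan et al. [9] construct time-invariant codes with a common memory length that decode whenever the debt returns to zero, provided that it has neither overflowed nor exceeded a prescribed duration. They build on the superregular matrices of Almeida, Napp and Pinto [10]. The idea of making one greedy permutation dominate each minor is due to [10], and the nonvanishing of the polynomials in our Theorem 1 can also be deduced from Theorem 3.3 there. Generic state-space systems are treated in [11], on windows whose length is limited by the system dimensions. These results concern exact decoding and give no bounds on conditioning.

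The main contribution of this work is an exact description of covert attacks, at all horizons, together with its quantitative consequences.

- **Deadline law (Theorem 1).** For every plant with permanently available attack actuators and almost every sensor matrix, an earliest-deadline-first queue gives the dimensions of the hidden displacements and of the traceless attacks. No sensor matrix admits fewer traceless attacks.
- **Buffer law (Theorem 2).** For almost every plant and sensor matrix, a finite-buffer queue does the same when actuators and sensors both switch arbitrarily.
- **Size-independent margins (Theorem 3).** On a fixed window with a fixed fraction of spare readings, the deadline law holds for sufficiently many Gaussian sensors with constants, in Brunovský coordinates, that do not depend on the dimensions.
- **Cost dichotomy (Theorem 4).** Under stabilizability, controllability and strict underload assumptions, a system that obeys either law is secure in the LQG sense if and only if the attacker cannot make the queue lose a job.

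Section II formulates the problem. Section III contains the results, their proofs, and a computational method. Section IV works through examples.

## II. Problem Formulation

We use the plant and sensors of [1]:

$$
x_{n+1}=Ax_n+B^du^d_n+B^au^a_n+Cw_n,\qquad \tilde y_n=Dx_n+Ev_n. \tag{1}
$$

Here $x_n\in\mathbb R^q$, $u^a_n\in\mathbb R^m$, $\tilde y_n\in\mathbb R^p$, and $B^a$ has full column rank. The initial state is Gaussian. The sequences $(w_n)$ and $(v_n)$ are i.i.d. Gaussian, independent of each other and of $x_0$. A prime denotes the transpose, and $|\cdot|$ denotes the Euclidean norm or the size of a set.

The attacker's access is described by a *schedule* $(J_n,S_n)_{n\ge1}$. The input $u^a_{n-1}$ is supported on $J_n\subseteq\{1,\dots,m\}$. The entries of $\tilde y_n$ indexed by $S_n\subseteq\{1,\dots,p\}$ are left intact, and the others are erased or overwritten at will. A schedule has *full access* if every $J_n$ is the whole set.

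***Information:*** The defender's *record* consists of its own actions, the indices of the readings that arrived, and their values. A reading arrives only if it was requested. We write $y_n$ for the received vector, with zeros in the missing places. The record contains neither $u^a_n$ nor any indication of which readings are false. The attacker may know the entire past.

***Strategies:*** The attacker may adapt and randomize, but its schedule must lie in a set $\mathcal H$, called the *budget*. We assume that $\mathcal H$ is closed under deleting the first stage. The budget is *underloaded* if there is a $K$ such that

$$
\sum_{n=1}^K\big(|S_n|-|J_n|\big)\ge1\quad\text{for every schedule in }\mathcal H. \tag{2}
$$

An attacker strategy is *benign* if $u^a\equiv0$ and all readings outside $S_n$ are erased.

***Objectives:*** Following [12], we measure evidence by relative entropy. Given an attack and a benign strategy, let $\mathrm{KL}_n$ be the relative entropy of the record through stage $n$ under the former with respect to the latter. The system is *secure against* $\mathcal H$ if there are a defender strategy and constants $c,T$ such that

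$$
\mathbb E\sum_{n=0}^{N}\big(|x_n|^2+|u^d_n|^2+|u^a_n|^2\big)\le c\,\big(N+\mathrm{KL}_{N+T}\big) \tag{3}
$$

for every $N\ge1$, every attack, and every benign strategy. For bounded weights, (3) bounds the cost functional of [1] even when physical attacks and jamming are free.

**Remark 1.** In [1], access is full and each $S_n$ is empty or complete. Other choices describe jamming of individual channels, sparse sensor attacks with moving support, and attacks that move between actuators. In Theorems 1–3, a stage without a request is simply one with $S_n=\varnothing$.

## III. Theoretical Results

An attack $(u^a_0,\dots,u^a_{n-1})$ that respects a schedule causes the *displacement*

$$
e_0=0,\qquad e_k=Ae_{k-1}+B^au^a_{k-1}.
$$

**Definition 1.** The space $\mathcal U_n$ of *invisible attacks* consists of those with $(De_k)_i=0$ for all $k\le n$ and $i\in S_k$. The space of *hidden displacements* is $\mathcal V_n=\{e_n: u^a\in\mathcal U_n\}$. The space of *traceless attacks* is $\mathcal Z_n=\{u^a\in\mathcal U_n:e_n=0\}$.

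Thus $\dim\mathcal U_n=\dim\mathcal V_n+\dim\mathcal Z_n$. By induction on the stage, adding an invisible attack to a benign run leaves the record unchanged through stage $n$, whatever the defender does. A traceless attack, continued by zero inputs, leaves it unchanged forever.

We will introduce two queues. Each assigns to a schedule a backlog $d_n\le q$ and a cumulative number $\ell_n$ of lost jobs, starting from $d_0=\ell_0=0$.

**Definition 2.** The triple $(A,B^a,D)$ *obeys* a queue if

$$
\dim\mathcal V_n=d_n,\qquad \dim\mathcal Z_n=\ell_n
$$

for every $n$ and every schedule for which that queue is defined.

### A. The Deadline Law

Fix $(A,B^a)$ and assume full access. The controllability indices $\kappa_1,\dots,\kappa_m\ge1$ are determined by

$$
\operatorname{rank}[B^a,\dots,A^{k-1}B^a]=\sum_j\min(k,\kappa_j),\qquad k\ge1.
$$

Brunovský's theorem [13], applied to the reachable subspace, provides a matrix $K_0$, an invertible matrix $G$, and independent vectors $b_{j,l}$ such that the substitution $u^a_{t-1}=K_0e_{t-1}+G\xi_t$ gives

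$$
e_n=\sum_{j=1}^m\sum_{l=0}^{\kappa_j-1}\xi_{n-l,j}\,b_{j,l},\qquad \xi_t=0\ \text{ for }t\le0. \tag{4}
$$

The substitution is a linear bijection on every horizon.

Call $(t,j)$, with $t\ge1$, a *job*. It is *alive* from stage $t$ through its *deadline* $t+\kappa_j-1$. Call $(n,i)$, with $i\in S_n$, a *slot*. A slot is adjacent to the jobs alive at its stage. By (4), the intact entries of $De_1,De_2,\dots$ form the vector $\Gamma\xi$, where

$$
\Gamma_{(n,i),(t,j)}=\delta_{i,j,n-t},\qquad \delta_{i,j,l}:=(Db_{j,l})_i,
$$

for adjacent pairs, and all other entries are zero. We call the $\delta_{i,j,l}$ the *weights*.

The **deadline queue** operates as follows. At stage $n$, waiting jobs with deadline less than $n$ are lost. Then the $m$ new jobs arrive. Finally, up to $|S_n|$ waiting jobs are served, earliest deadline first (EDF).

To break ties, put $\rho=\max(p,m)$ and assign the positions

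$$
\alpha(n,i)=\rho n+i,\qquad \beta(t,j)=\rho(t+\kappa_j-1)+j.
$$

EDF visits the slots in increasing order of $\alpha$ and matches each to the unmatched adjacent job of least $\beta$, if there is one. Give each edge the cost $\omega=(\beta-\alpha)^2$. With $l=n-t$, this cost equals

$$
\omega_{i,j,l}=\big(\rho(\kappa_j-1-l)+j-i\big)^2.
$$

Like the weights, it is invariant under shifts of time. Part (i) of the next result is Glover's rule [14].

**Proposition 1.** *Let $M^*$ be the EDF matching between any finite sets of slots and jobs.*

*(i) $M^*$ has maximum size.*

*(ii) There are numbers $\phi(\sigma)$ for the matched slots and $\psi(\gamma)$ for the matched jobs such that $\omega(\sigma,\gamma)-\phi(\sigma)-\psi(\gamma)$ is zero on $M^*$ and at least one on every other edge between matched vertices.*

*Proof.* Let $M\ne M^*$ be a matching, and let $\sigma$ be the first slot at which they differ. The same jobs are available to both at $\sigma$, so $M^*$ assigns some job $\gamma$ to it.

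If $\sigma$ or $\gamma$ is unmatched in $M$, insert $(\sigma,\gamma)$ and delete the conflicting edge, if any. Otherwise $M$ contains edges $(\sigma,\bar\gamma)$ and $(\bar\sigma,\gamma)$ with $\alpha(\bar\sigma)>\alpha(\sigma)$ and $\beta(\bar\gamma)>\beta(\gamma)$. The job $\bar\gamma$ has arrived by $\sigma$ and expires no earlier than $\gamma$, so it is alive at $\bar\sigma$. We may therefore swap to $(\sigma,\gamma)$ and $(\bar\sigma,\bar\gamma)$.

In either case the size does not drop and the first disagreement moves later. Repeating turns $M$ into $M^*$, which proves (i).

Now restrict the graph to the matched vertices, where EDF still produces $M^*$. If $M$ is a perfect matching of this graph, only swaps occur. Each changes two edges and lowers the cost by

$$
2\big(\alpha(\bar\sigma)-\alpha(\sigma)\big)\big(\beta(\bar\gamma)-\beta(\gamma)\big)\ge2.
$$

Hence $\omega(M)\ge\omega(M^*)+|M\setminus M^*|$. It follows that $M^*$ still has minimum cost after one is subtracted from the cost of every edge outside it. By Egerváry's duality theorem [15, Ch. 17], a minimum-cost perfect matching admits vertex potentials whose sum is at most the cost on each edge, with equality on the matching. This gives (ii). ∎

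**Theorem 1.** *Fix $(A,B^a)$ and consider full-access schedules. For Lebesgue-almost every $D\in\mathbb R^{p\times q}$, the triple $(A,B^a,D)$ obeys the deadline queue. It does so, in particular, when $\delta_{i,j,l}=q^{-\omega_{i,j,l}}$. For every $D$, even a time-varying one,*

$$
\dim\mathcal U_n\ge d_n+\ell_n,\qquad \dim\mathcal Z_n\ge\ell_n. \tag{5}
$$

*Proof.* Keep the slots and jobs of stages $1,\dots,n$. Then $\mathcal U_n$ is the kernel of $\Gamma$. By (4), $\mathcal Z_n$ is the kernel of the submatrix formed by the jobs with deadline less than $n$. These jobs precede all others, so EDF serves them as if the others were absent. EDF thus leaves $d_n+\ell_n$ columns of the first matrix unmatched, and $\ell_n$ columns of the second. The rank of a matrix is at most the size of a maximum matching in its support, so Proposition 1(i) gives (5).

For equality, it suffices that every square submatrix selected by an EDF matching be nonsingular. Take $\delta_{i,j,l}=q^{-\omega_{i,j,l}}$. Multiply row $\sigma$ by $q^{\phi(\sigma)}$ and column $\gamma$ by $q^{\psi(\gamma)}$. The matched entries become one. Each row has at most $q-1$ other nonzero entries, and each of these is at most $1/q$. After its columns are reordered, the submatrix is strictly diagonally dominant, hence nonsingular.

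The $b_{j,l}$ are independent, so some $D$ has these weights. Each determinant in question is therefore a nonzero polynomial in $D$. There are countably many of them, and the union of their zero sets has measure zero. ∎

**Remark 2.** The usual matching formula for generic rank does not apply directly, because every weight recurs at every stage. Such repetition can destroy rank. Take $m=1$, $\kappa_1=4$, and two sensors whose weights vanish at age $l=2$. The six rows at stages $4,6,7$ can all be matched. Yet commutativity of convolution gives

$$
\sum_l\delta_{2,1,l}(De_{7-l})_1=\sum_l\delta_{1,1,l}(De_{7-l})_2,
$$

so these rows are dependent for every choice of the remaining weights.

**Remark 3.** The backlog also describes the error covariance $P_n$ used in [1]. Fix a full-access schedule of erasures, let the system obey the queue, and let the attacker inject covert white Gaussian noise of covariance $\lambda I$. For $z\perp\mathcal V_n$, the quantity $z'e_n$ is a linear combination of the intact entries $(De_k)_i$, so $z'P_nz$ stays bounded as $\lambda\to\infty$. The component of the attack in $\mathcal U_n$ is independent of the record, so $P_n$ grows linearly in $\lambda$ on $\mathcal V_n$. Hence exactly $d_n$ eigenvalues of $P_n$ diverge.

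### B. The Buffer Law

When the sets $J_n$ vary, the feedback substitution in (4) is no longer available to the attacker. The relevant queue is then the **buffer queue**, defined for all schedules by

$$
\ell_n=\ell_{n-1}+\big(d_{n-1}+|J_n|-q\big)^+,\qquad
d_n=\big(\min(q,\,d_{n-1}+|J_n|)-|S_n|\big)^+. \tag{6}
$$

We use the Schoenberg–Whitney theorem [16]. Let $t_1<\dots<t_k$ and $\tau_1<\dots<\tau_k$ satisfy $\tau_{i-q}<t_i<\tau_i$, where the left inequality is required only for $i>q$. Then

$$
\det\big[(\tau_i-t_j)_+^{\,q-1}\big]_{i,j=1}^k>0. \tag{7}
$$

Here $z_+^{\,q-1}$ equals $z^{q-1}$ for $z>0$ and zero otherwise. For $q=1$, the matrix is triangular with unit diagonal.

Recall that a $q\times q$ matrix $A_c$ is *cyclic* if $b,A_cb,\dots,A_c^{q-1}b$ form a basis for some $b$.

**Theorem 2.** *Every system satisfies (5) for the buffer queue. Suppose, moreover, that one of the following holds:*

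*(a) $A$ lies outside a certain set of measure zero;*

*(b) $A=e^{hA_c}$, where $A_c$ is any cyclic matrix and the sampling period $h>0$ lies outside a countable set depending on $A_c$.*

*Then $(A,B^a,D)$ obeys the buffer queue for almost every $(B^a,D)$.*

*Proof.* The attacks of length $n$ that are invisible through stage $n-1$ form a space of dimension $\dim\mathcal U_{n-1}+|J_n|$. Within it, $\mathcal Z_n$ is cut out by $q$ equations and $\mathcal U_n$ by $|S_n|$ equations. Also, $\mathcal Z_{n-1}$ embeds in $\mathcal Z_n$. Thus

$$
\begin{aligned}
\dim\mathcal Z_n&\ge\max\big(\dim\mathcal Z_{n-1},\ \dim\mathcal U_{n-1}+|J_n|-q\big),\\
\dim\mathcal U_n&\ge\max\big(\dim\mathcal Z_n,\ \dim\mathcal U_{n-1}+|J_n|-|S_n|\big).
\end{aligned}
$$

By (6), $\ell_n$ and $d_n+\ell_n$ satisfy these recursions with equality. This proves (5).

The space $\mathcal U_n$ is the kernel of the matrix whose entry in row $(k,i)$, $i\in S_k$, and column $(t,j)$, $j\in J_t$, is $(DA^{k-t}B^a)_{ij}$ for $k\ge t$ and zero for $k<t$. We construct one system for which this matrix always has the largest rank allowed by (5).

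Let $\epsilon_1,\dots,\epsilon_q$ be the standard basis, and let $\Lambda$ be the nilpotent shift $\epsilon_i\mapsto\epsilon_{i+1}$. Choose distinct numbers $\theta_1,\dots,\theta_p,\zeta_1,\dots,\zeta_m$ in $(0,1/2)$. Put $A_0=e^\Lambda$. Let $B_0$ have columns $e^{\zeta_j\Lambda}\epsilon_1$, and let $D_0$ have rows $\epsilon_q'e^{\theta_i\Lambda}$. For this system, the entry above equals

$$
\frac{\big((k+\theta_i)-(t-\zeta_j)\big)_+^{\,q-1}}{(q-1)!},
$$

both when $k\ge t$ and when $k<t$.

Let job $(t,j)$ arrive at time $t-\zeta_j$, and let slot $(k,i)$ offer service at time $k+\theta_i$. Serve jobs in order of arrival, and reject an arrival when $q$ jobs are waiting. This process realizes (6). The arrival and departure times of the served jobs satisfy the hypotheses of (7), since the $i$th job is admitted only after the $(i-q)$th has left. The minor formed by the served jobs and the used slots is therefore nonzero.

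Any system for which all these minors are nonzero has $\dim\mathcal U_n=d_n+\ell_n$ for every schedule. To find $\mathcal Z_n$, continue the schedule for $q$ stages with no actuator access and all readings intact. The queue empties without further loss, so $\dim\mathcal U_{n+q}=\ell_n$. Since $\mathcal Z_n$ embeds in $\mathcal U_{n+q}$, (5) gives $\dim\mathcal Z_n=\ell_n$. The system thus obeys the queue.

With $(B_0,D_0)$ fixed, each of these countably many minors is a nonzero polynomial in $A$. For almost every $A$, each is therefore a nonzero polynomial in $(B^a,D)$. This settles (a).

For (b), use the basis $b,hA_cb,\dots,(hA_c)^{q-1}b$. In it, $hA_c$ is a companion matrix $\Lambda(h)$ that depends polynomially on $h$ and satisfies $\Lambda(0)=\Lambda$. Each minor for $(e^{\Lambda(h)},B_0,D_0)$ is an entire function of $h$ that is nonzero at zero. Outside a countable set of $h$, none vanishes. Changing the basis back shows that each minor for $A=e^{hA_c}$ is a nonzero polynomial in $(B^a,D)$. ∎

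**Remark 4.** Cyclicity is necessary. The law requires that one actuator, used for $q$ unobserved stages, reach every state. On the other hand, the sensors may be prescribed. Any two matrices $D$ of full row rank differ by a change of state coordinates, which preserves the minors. Hence, for each such $D$, almost every $(A,B^a)$ obeys the buffer queue.

### C. Margins for Random Sensors

Full rank alone does not rule out attacks that are nearly invisible, and the explicit weights of Theorem 1 are badly scaled. We now show that random sensors have margins that do not deteriorate with the size of the plant.

Fix a window length $T$ and a fraction $\eta\in(0,1)$. Given a full-access schedule, delete $\lceil\eta p\rceil$ slots from each stage, or all of them if there are fewer. Let $\bar d_n,\bar\ell_n$ describe the deadline queue of this *reduced* schedule. Let $\tilde e_n$ be the coordinate vector of $e_n$ in the basis $(b_{j,l})$. For the original schedule, the *visible energy* of an attack $\xi=(\xi_1,\dots,\xi_T)$ is

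$$
\mathcal E=\sum_{n=1}^T\sum_{i\in S_n}(De_n)_i^2.
$$

**Theorem 3.** *There are $c>0$ and $p_0$, depending only on $T$ and $\eta$, with the following property. Take any $(A,B^a)$ and any $p\ge p_0$, and let the weights $\delta_{i,j,l}$ be independent standard Gaussians. With probability at least $1-e^{-p}$, every full-access schedule satisfies both of the following.*

*(a) If $\bar\ell_T=0$, then $\mathcal E\ge cp\,|\xi|^2$ for every attack with $e_T=0$.*

*(b) If $\bar d_T=0$, then $\mathcal E\ge cp\,|\tilde e_T|^2$ for every attack.*

*Proof.* Fix a schedule and one of the two cases. The positive constants $c_1,c_2,\dots$ depend only on $T$ and $\eta$. Call an event *rare* if its probability is at most $e^{-(3T+3)p}$. We will exclude at most $T+2$ rare events. A union bound over the two cases and the $2^{pT}$ schedules then finishes the proof.

*Step 1: reduction to a submatrix.* We choose a set $I$ of stages with reduced slots, and a set $Y$ of jobs that can be matched into those slots.

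In case (a), let $I$ contain all stages with reduced slots, and let $Y$ contain the jobs with deadline less than $T$.

In case (b), consider the reduced EDF matching. Let $Y_0$ contain the unmatched jobs and all jobs reachable from them by alternating paths. All unmatched jobs have deadline less than $T$. No job in $Y_0$ is alive at $T$, since flipping a path to such a job would match more of the jobs with deadline less than $T$ than EDF does.

Let $I$ contain the stages that have reduced slots and at which no job of $Y_0$ is alive. Let $Y$ contain the jobs alive at some stage of $I$. Every job outside $Y_0$ is matched at a stage of $I$, so $Y$ is the complement of $Y_0$. Thus $Y$ contains every job alive at $T$, and the rows of the stages in $I$ involve only $Y$.

From now on, $\Gamma$ denotes the submatrix with columns $Y$ and all original slots of the stages in $I$. In both cases it suffices to prove

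$$
|\Gamma z|\ge c_1\sqrt p\,|z|\qquad\text{for all }z\in\mathbb R^Y. \tag{8}
$$

We have $|Y|\le Tp$. Apart from zero columns, the rows of each stage form a standard Gaussian matrix of size at most $p\times Tp$. Hence $\|\Gamma\|\le c_2\sqrt p$ outside a rare event, for some $c_2\ge1$.

We may replace each $\kappa_j$ by $\min(\kappa_j,T)$ without changing $\Gamma$. Whether $(t,j)\in Y$ then depends only on $t$ and $\kappa_j$.

*Step 2: grouping.* Put $r=\lfloor\eta p/(2T)\rfloor$ and $g=\lfloor\varepsilon p\rfloor$, where $\varepsilon=\varepsilon(T,\eta)>0$ is so small that

$$
2^Tg\le\eta p/2,\qquad (T^2+2)g\le r/2.
$$

For each $n\in I$, put $r$ sensors of $S_n$ in *reserve*. At most $\eta p/2$ sensors are reserved in all.

Classify the other sensors by the set of stages at which they are intact. Split each class into groups of size $g$ and discard the remainder. Every stage in $I$ retains at least $|S_n|-\eta p$ sensors. Likewise, split the indices $j$ with a common $\kappa_j$ into groups of size $g$. Discarding these remainders removes at most $T^2g$ jobs.

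The groups form a deadline problem of their own. Dividing Hall's inequalities for $Y$ by $g$ shows that all grouped jobs can be matched to grouped slots. By Proposition 1(i), the grouped EDF matching $M^*$ covers them.

This matching selects a square submatrix $\Gamma_1$ of order $\nu\le Tp$. Its nonzero blocks are standard Gaussian $g\times g$ matrices $\Delta_{i,j,l}$, where $i$ and $j$ now label groups. Blocks with different labels are independent, but a block may occur repeatedly. In Steps 3 and 4 we assume $\nu\ge2g$.

*Step 3: a determinant bound.* Let $f=\det\Gamma_1$, a homogeneous polynomial of degree $\nu$ in the weights. Multiply each $\Delta_{i,j,l}$ by $\tau^{\omega_{i,j,l}}$. Divide the block rows and columns by $\tau^\phi$ and $\tau^\psi$, and let $\tau\to0$. Proposition 1(ii) shows that the coefficient of the lowest power of $\tau$ is

$$
f_0=\pm\prod_{\text{edges of }M^*}\det\Delta_{i,j,l}.
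$$

Thus $f_0$ is the sum of some of the monomial terms of $f$.

For a polynomial with coefficients $f_\mu$, indexed by multi-indices, put $[f]^2=\sum_\mu\mu!\,f_\mu^2$. This equals the mean of $|f|^2$ under standard *complex* Gaussian variables. For homogeneous $f$ and real Gaussian variables, it is the squared norm of the top Hermite component, and so it is at most $\mathbb Ef^2$.

A single block has $[\det\Delta]^2=g!$. In the complex representation, independence handles distinct blocks and Jensen's inequality handles repeated ones. Therefore

$$
\mathbb Ef^2\ge[f]^2\ge[f_0]^2\ge(g!)^{\nu/g}\ge(g/e)^\nu.
$$

Gaussian hypercontractivity [17, Ch. 5] gives $\mathbb Ef^4\le9^\nu(\mathbb Ef^2)^2$. By the Paley–Zygmund inequality and the norm bound of Step 1, with probability at least $\tfrac14\,9^{-Tp}$ we have both

$$
|\det\Gamma_1|\ge\tfrac12(g/e)^{\nu/2},\qquad \|\Gamma_1\|\le c_2\sqrt p. \tag{9}
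$$

*Step 4: amplification.* Let $s_1\le s_2\le\cdots$ be the singular values of $\Gamma_1$. On the event (9),

$$
s_g^{\,g}\,(c_2\sqrt p)^{\nu-g}\ge\tfrac12(g/e)^{\nu/2}.
$$

The ratios $\nu/g$ and $p/g$ are bounded, so $s_g\ge c_3\sqrt p$. Consequently

$$
\Phi:=\big(s_1^2+\dots+s_{2g}^2\big)^{1/2}\ge c_4p
$$

with probability at least $\tfrac14\,9^{-Tp}$.

The quantity $\Phi$ is the Frobenius distance from $\Gamma_1$ to the matrices of rank at most $\nu-2g$. Each weight occurs at most $T$ times in $\Gamma_1$, so $\Phi$ is $\sqrt T$-Lipschitz in the weights. Gaussian concentration [18, Ch. 5] gives

$$
\mathbb P\big(|\Phi-\mathbb E\Phi|\ge t\big)\le2e^{-t^2/(2T)}.
$$

It follows first that $\mathbb E\Phi\ge c_4p-O(\sqrt p)$, and then that $\Phi\ge c_4p/2$ except with probability $e^{-c_5p^2}$. For large $p$, we conclude that $s_{2g}\ge c_6\sqrt p$ outside a rare event.

*Step 5: the reserve sensors.* Let $\Gamma_o$ consist of the rows of $\Gamma$ that belong to sensors not in reserve. By Step 4, $|\Gamma_oz|\ge c_6\sqrt p\,|z|$ on a subspace of $\mathbb R^Y$ of codimension at most $(T^2+2)g$. If $\nu<2g$, the zero subspace already has this property.

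Let $W$ be spanned by the eigenvectors of $\Gamma_o'\Gamma_o$ with eigenvalue less than $c_6^2p$. Then $\dim W\le r/2$, and $W$ is independent of the reserve sensors. Condition on $\Gamma_o$.

For $n\in I$, let $z^{(n)}$ be the restriction of $z$ to the jobs alive at $n$. The vectors $z^{(n)}$ with $z\in W$ lie in a subspace of dimension $\lfloor r/2\rfloor$. On it, the $r$ sensors reserved for stage $n$ act as a standard Gaussian matrix. For small $t$, its least singular value is below $t\sqrt r$ with probability at most $(2et)^{r/2}$ [19, Prop. 10.4]. A sufficiently small constant $t$ makes this event rare.

Every job in $Y$ is alive at some stage of $I$, so $\sum_{n\in I}|z^{(n)}|^2\ge|z|^2$. Hence, outside $T$ further rare events, $|\Gamma z|\ge c_7\sqrt p\,|z|$ on $W$.

Finally, decompose any $z$ orthogonally as $z_W+z_\perp$. We obtain

$$
|\Gamma z|\ge c_6\sqrt p\,|z_\perp|,\qquad
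|\Gamma z|\ge c_7\sqrt p\,|z_W|-c_2\sqrt p\,|z_\perp|.
$$

Together these inequalities give (8). ∎

**Remark 5.** The fraction $\eta$ is arbitrary, so the theorem reaches up to the boundary given by Theorem 1. If the unreduced queue has $\ell_T>0$, the inequality in (a) fails for every $D$. If it has $d_T>0$, the inequality in (b) fails almost surely. We make no claim that $c$ is moderate when $T$ is large or $\eta$ is small.

### D. The Cost of Covert Attacks

We return to the noisy closed loop. Fix one of the two queues, with the understanding that the deadline queue is used only for budgets with full access.

**Theorem 4.** *Let $\mathcal H$ be a budget.*

*(i) Suppose some schedule in $\mathcal H$ has $\ell_n>0$. For every $D$ and every defender strategy, the attacker can make $\mathbb E\sum_{k\le n}|x_k|^2$ arbitrarily large while the record stays identical to a benign one forever.*

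*(ii) Suppose $\mathcal H$ is underloaded and none of its schedules loses a job. Suppose also that $(A,B^d)$ is stabilizable, $(A,B^a)$ is controllable, and $(A,B^a,D)$ obeys the queue. Then the system is secure against $\mathcal H$.*

*In particular, for such a plant and an underloaded full-access budget, the following are equivalent: some $D\in\mathbb R^{p\times q}$ is secure; almost every $D$ is secure; the deadline queue never loses a job.*

*Proof.* For (i), (5) gives a nonzero traceless attack. Its displacement is not identically zero, since $B^a$ has full column rank. Add $\lambda$ times this attack to the benign run with the same schedule. The record is unchanged, and the states move by $\lambda e_k$. Let $\lambda\to\infty$ and apply Fatou's lemma.

For (ii), the defender requests every reading. Put $T=qK$, with $K$ as in (2).

*Step 1: noiseless trajectories.* Consider a trajectory that follows a schedule in $\mathcal H$, starts from an arbitrary state at stage $n$, and has $u^d=0$, no noise, and zero intact readings. We claim that

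$$
x_k=0\quad\text{for some }k\in\{n+1,\dots,n+T\}. \tag{10}
$$

Precede the trajectory by $q$ stages with full access and no readings. By controllability, the attacker can steer zero to $x_n$ during these stages, and the result is an invisible attack.

The backlog after the added stages is at most $q$. If it stayed positive for the next $T$ stages, every slot would be used, and (2) would lower it by at least $q$. So the backlog vanishes at some stage, and the queue law gives (10).

Moreover, if such a trajectory is zero at two stages, the attack between them is traceless for a shifted schedule in $\mathcal H$. That schedule loses no job, so the attack between them is zero.

*Step 2: a pathwise bound.* Take $n\ge T$ and fix the schedule on $[n-T,n+T]$. If $u^d$, $w$, $v$ and the intact readings vanish on this window, Step 1 gives a zero of the state in $(n-T,n]$ and another in $(n,n+T]$. Hence $x_n=0$ and $u^a_n=0$.

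By linearity, $(x_n,u^a_n)$ is a linear function of $u^d$, $w$, $v$ and the intact readings on the window. For $n<T$, the same holds on $[0,n+T]$ with $x_0$ added to the list.

There are finitely many schedules on windows of bounded length, so these linear maps are uniformly bounded. Define

$$
\mathcal S=\sum_{k\le N+T}\big(|y_k|^2+|u^d_k|^2\big),\qquad
\mathcal N=|x_0|^2+\sum_{k\le N+T}\big(|w_k|^2+|v_k|^2\big).
$$

Summing over $n$, we find that on every sample path of every attack,

$$
\sum_{n=0}^N\big(|x_n|^2+|u^d_n|^2+|u^a_n|^2\big)\le c_1(\mathcal S+\mathcal N). \tag{11}
$$

Here and below, the constants do not depend on $N$ or on the attacker's strategy.

*Step 3: the controller.* Consider a benign run and $n\ge T$. If $u^d$, $w$, $v$ and the readings vanish on $[n-T,n]$, then (10) and $u^a=0$ give $x_n=0$. Hence $x_n$ is the sum of a linear function $\hat x_n$ of the readings and earlier controls in this window, and a linear function of the noise in it. The coefficients depend only on which readings arrived.

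Set $\hat x_n=0$ when $n<T$ or when the arrival pattern cannot occur in a benign run. Apply $u^d_n=K^d\hat x_n$, where $A+B^dK^d$ is Schur stable. In every benign run, $\sum_{n\le N+T}|x_n-\hat x_n|^2\le c_2\mathcal N$. Stability of the closed loop then gives $\mathcal S\le c_3\mathcal N$.

*Step 4: change of measure.* The quantity $\mathcal S$ is a function of the record. Let $\mathbb E_0$ denote expectation under a benign strategy. For a sufficiently small fixed $\lambda>0$, the variational inequality for relative entropy [18, Ch. 4] gives

$$
\lambda\,\mathbb E\mathcal S\le\mathrm{KL}_{N+T}+\log\mathbb E_0e^{\lambda\mathcal S}
\le\mathrm{KL}_{N+T}+\log\mathbb E_0e^{\lambda c_3\mathcal N}
\le\mathrm{KL}_{N+T}+c_4N.
$$

The last step uses the independence and Gaussianity of the noise. Taking expectations in (11) proves (3).

The final equivalence follows from (i), (ii) and Theorem 1. ∎

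For sliding-window budgets, the queue test has a closed form.

**Corollary 1.** *Suppose the attacker may jam at most $k$ of any $K>k$ consecutive stages, falsify at most $s<p$ readings at each other stage, and use at most $a\le m$ actuators per stage. For the deadline queue, take full access and $a=m$.*

*If $aK>(p-s)(K-k)$, some schedule loses a job. If $aK<(p-s)(K-k)$, the budget is underloaded, and no job can be lost if and only if*

$$
\min_j\kappa_j>k\quad\text{(deadline queue)},\qquad a(k+1)\le q\quad\text{(buffer queue)}. \tag{12}
$$

*Proof.* In the first case, a periodic schedule brings more jobs than slots in each period. The backlog is bounded, so jobs are lost.

In the second case, (2) holds and $a\le p-s$. If (12) fails, jamming the first $k$ stages causes a loss by stage $k+1$.

Conversely, suppose the queue was last empty $iK+j$ stages ago, with $0\le j<K$. All slots since then were used, so the backlog is at most

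$$
aj-(p-s)(j-k)^+\le ak.
$$

A buffer of size $a(k+1)$ therefore never overflows. Under full access, the same bound shows that first-come-first-served service reaches every job at most $k$ stages after it arrives. This meets all deadlines when $\min_j\kappa_j>k$. By Proposition 1(i), EDF meets them too. ∎

**Remark 6.** The underload assumption cannot be dropped from Theorem 4(ii). Take $m=p=1$, $q=\kappa_1=2$, nondegenerate sensor noise, and no jamming. No job is lost. However, if $De_n=\xi_n+\theta\xi_{n-1}$ with $|\theta|>1$, the classical zero-dynamics attack $\xi_n=(-\theta)^{n-1}$ grows exponentially and alters only the first reading.

### E. Computation

Testing a given schedule takes one pass of a queue. Under the buffer law, testing all schedules generated by a finite automaton is a reachability problem on the product of that automaton with $\{0,\dots,q\}$.

The buffer law also prices the information that [1] grants the defender for free. Assume full access and whole-packet jamming. At each stage the defender may first request a packet at cost $O^d$. The attacker may then jam it at cost $O^a$, subject to a total of $b$ jams. The defender must ensure that the noiseless record determines the entire attack, that is, $\mathcal U_N=\{0\}$.

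By the law, this requirement is $d_N=\ell_N=0$. The least net cost that a pure request strategy can guarantee is therefore $V_1(0,b)$, where

$$
V_n(d,b)=\min\Big\{V_{n+1}(d+m,b),\ \ O^d+\max\big[V_{n+1}\big((d+m-p)^+,b\big),\ V_{n+1}(d+m,b-1)-O^a\big]\Big\}.
$$

The jamming option is omitted when $b=0$, and $V_n(d,b)=\infty$ when $d+m>q$. The terminal value $V_{N+1}(d,b)$ is zero for $d=0$ and infinite otherwise. The recursion takes $O(Nq(b+1))$ operations.

## IV. Numerical Study

The following examples can be checked by hand. First take the three-state shift register $e_n=(u^a_{n-1},u^a_{n-2},u^a_{n-3})'$ with two sensors, so that $m=1$, $\kappa_1=3$ and $p=2$. Table I shows two schedules of period nine. Each jams four stages, and each has longest outage two.

**Table I.** The deadline queue for two schedules.

| Stage $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
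| Schedule I: readings | 0 | 0 | 2 | 0 | 0 | 2 | 2 | 2 | 2 |
| $d_n$ | 1 | 2 | 1 | 2 | 3 | 1 | 0 | 0 | 0 |
| $\ell_n$ | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 |
| Schedule II: readings | 0 | 0 | 2 | 2 | 0 | 0 | 2 | 2 | 2 |
| $d_n$ | 1 | 2 | 1 | 0 | 1 | 2 | 1 | 0 | 0 |
| $\ell_n$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |

Both schedules deliver ten readings for every nine jobs. By Theorem 4, no pair of sensors is secure against the shifts of Schedule I, while almost every pair is secure against the shifts of Schedule II. Thus the jamming rate and the longest outage together do not determine security.

To see the mechanism, let $D$ have rows $(1,1,1)$ and $(1,2,4)$. Its kernel is spanned by $(2,-3,1)'$. Under Schedule I, the inputs $1,-3,2,0,0,0$ give $De_3=0$ and $e_6=0$, so they form a traceless attack. Under Schedule II, invisibility at stage 3 forces $e_4=(u^a_3,2\lambda,-3\lambda)'$ for some $\lambda$. This vector lies in the kernel of $D$ only if it is zero, in agreement with $d_4=0$.

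The controllability indices matter even when all dimensions agree. Let $q=6$, $m=2$ and $p=4$, and jam only the first two stages. The index pairs $(3,3)$, $(2,4)$ and $(1,5)$ lose zero, one and two jobs, respectively. For almost every $D$, these are the dimensions of the traceless attacks.

## V. Conclusions

We have studied cross-layer attacks when the defender must infer the physical input from the readings that survive. With generic sensors, what the attacker can hide is given exactly by a queue: a deadline queue for every plant under full access, and a buffer queue for generic plants under switching access. On fixed windows with spare readings, Gaussian sensors attain the deadline law with margins independent of the plant size. Under the assumptions of Theorem 4, a single lost job separates a linear bound on the LQG cost from unbounded damage without evidence.

We have not computed the exact value of the noisy covert game. Budgets at exactly critical load, and plants whose dynamics and sensors both have prescribed sparsity, also remain for future work.
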